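# Optimal Collision Resolution and the Price of Not Observing Collisions in Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Nisioti et al. proposed that players in a multi-player multi-armed bandit (MMAB) who cannot observe collisions should resolve them by pulling several arms at once. We determine how fast any mechanism in their model can do this, including mechanisms that communicate through collisions. For $M$ anonymous players and $M$ Bernoulli arms of mean $\mu\in(0,1)$, the optimal duration is
$$\frac{\ln M}{2\ln\frac1{1-\mu}}+O\big((\log^*M)^2\big),$$
whereas it is $\Theta(\log^*M)$ when collisions are observed. We obtain the corresponding formula for every load and for unequal means. We also show that, with known means and a long horizon, the optimal regret in the classical single-pull model is asymptotic to $\mu M\ln M/\ln\frac1{1-\mu}$. A second pull halves this regret, and further pulls do not change its leading term. The sharp lower bounds all follow from one inequality that every anonymous policy satisfies.

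## 1. Introduction

In an MMAB, $M$ players repeatedly choose among $K$ arms, and players who choose the same arm receive nothing from it. The model describes devices that share radio channels without a controller. In the *no-sensing* setting, a player who receives a zero does not know whether the arm was unavailable or another player pulled it. Samples are therefore biased until the players have moved to distinct arms.

Nisioti et al. treat this step as a problem of its own, which they call collision resolution (CR). They allow several simultaneous pulls during exploration, give a mechanism based on iterative decoding, and bound the probability that it fails for a given player. Their analysis does not say how long it takes to resolve all players, or whether another mechanism would be faster.

We ask: *what is the least time, and the least regret, needed to resolve all collisions without observing them?* We determine both quantities, with their leading constants.

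The main difficulty is the lower bound. Players can elect leaders, exchange coded messages through collisions and test many arms in one step, so a bound must cover arbitrary interactive protocols. Theorem 4.2 does so. It implies that, when there are no spare arms, the average player must take part in about $\ln M/\ln\frac1{1-\mu}$ collisions with exactly one other player.

Two mechanisms attain this bound. The first minimizes time (Theorem 4.1) and the second minimizes regret (Theorem 5.1). Both let players who already hold arms check on one another, so that each collision tests two players at once.

## 2. Related Work

The standard way to separate players is Musical Chairs (Rosenski et al., 2016), which Lugosi and Mehrabian (2018) use without sensing. When $K=M$, it needs order $M$ steps. Boursier and Perchet (2019) showed that collisions can carry messages, and Shi et al. (2020) coded such messages against unavailable arms. We use both ideas. Huang et al. (2022) assign ranks with regret $O(K^2M\ln T)$ in the harder setting of unknown means. The mechanism of Nisioti et al. descends from the analyses of Luby et al. (1998) and Liva (2011). None of these works gives a matching lower bound on the cost of separating the players.

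The closest lower bounds are those of Zhang et al. (2026). They study anonymous symmetry breaking over general channels, including the bandit channel, using a Rényi change of measure to laws under which some players' views are conditionally independent. Their focus is the error exponent for a fixed number of players. We fix the error probability and find the dependence on the number of players. Logarithmic costs of a similar kind are known for noisy decision trees (Feige et al., 1994) and for greedy hashing into nearly full tables (Yao, 1985).

Running times of order $\log^*$ arise in parallel hashing (Matias and Vishkin, 1991) and load balancing (Lenzen and Wattenhofer, 2011). We borrow their technique of giving the remaining participants exponentially more attempts in each step. Lenzen and Wattenhofer reach load two in $\log^*n+O(1)$ rounds. Their lower bound assumes unlabeled bins and a linear number of messages. Here the load is one, there may be no spare arm, arms are labeled, and pulls are unlimited. We also use the random set encoding of Bloom (1970).

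## 3. Bandit model

We call a pair $(k,t)$, consisting of an arm and a time step, a *slot*. The availabilities $y_k(t)$ of the slots are independent Bernoulli variables with means $\mu_k$. At each step, every player pulls a possibly empty set of arms. On each of them it observes $y_k(t)$ if it is alone, and zero otherwise. As in Nisioti et al., its reward $r_m(t)$ is the OR of these observations. With $\mu_1\ge\dots\ge\mu_K$, the regret is
$$R(T)=T\sum_{k=1}^M\mu_k-\mathbb E\sum_{t=1}^T\sum_{m=1}^M r_m(t).$$

Players start together and agree on the arm labels. They are *anonymous*: all run the same policy, using a common public seed and independent private seeds with a common law $\nu$. The policy may depend on every parameter of the instance, which only strengthens our lower bounds. For a given instance, the public seed can be fixed by averaging.

A *CR round* of duration $I$ has a target set $\mathcal A$ of $N\ge M$ arms. The players act for $I$ steps, using any of the $K$ arms, and each then pulls one arm at step $I+1$. The round *succeeds* if these arms are distinct and lie in $\mathcal A$. After a success, the players can rotate through $\mathcal A$ and collect unbiased samples. The case $N=M$ arises whenever they must occupy the $M$ best arms. We write $I^*$ for the least duration that allows success with probability at least $1-\delta$.

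Let
$$c(x)=\ln\frac1{1-x},\qquad c_k=c(\mu_k),\qquad C=\sum_{k=1}^Kc_k .$$
The *weight* of slot $(k,t)$ is $c_k$. A set of slots of total weight $w$ is entirely unavailable with probability $e^{-w}$. A *pair slot* is a slot pulled by exactly two players. Finally, $\log^*x$ is the number of times $\ln$ must be applied to $x$ to reach a value at most one.

## 4. The optimal collision resolution mechanism

Suppose that almost every arm has an occupant, and that we want to find the few that do not. An outside observer can pull an arm $r$ times while its occupant, if there is one, does the same. An empty arm goes unnoticed with probability $(1-\mu)^r$, at a cost of $r$ slots per arm.

Now arrange the arms in a cycle and give each edge $r/2$ slots, to be pulled by the occupants of its two ends. If one arm is empty, its two neighbors together have $r$ chances to observe a one. The reliability is unchanged and the cost is halved. The rest of our mechanism passes these discoveries to the players who need arms, at almost no further cost.

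The players first elect a leader, for whom one arm of $\mathcal A$ is reserved. The other $n=N-1$ target arms are *seats*, and every other player is either *seated* or *unseated*. A *$p$-set* is a random set containing each seat independently with probability $p$. In the step Probe($p$), each seated player pulls its seat. Each unseated player pulls a private $p$-set and takes one seat on which it observes a one, if there is any.

The round consists of probes and a short sequence of stages, given in Algorithm 1. Players not mentioned in a line pull nothing, and all random choices are fresh.

**Algorithm 1** Stage($v,\theta,\eta$)

1. *Probe.* Run Probe($v^3/(2n)$).
2. *Test.* Split the seats into groups of between $v$ and $2v$ seats, and arrange each group in a cycle. Give the $n$ edges disjoint sets of slots, each of weight at least $\theta/2$. Each seated player pulls the slots of its two edges, and is *alarmed* if it observes a one.
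3. *Report.* The leader pulls all seats for two steps. In the first, each alarmed player pulls its whole group. In the second, each seated player does so. Let $U$ be the union of the groups in which the leader observes no one in the first step, or some one in the second.
4. *Page.* All seated players start *awake*. In a step with parameter $z$, each seat $k$ is given a public $z/(8n)$-set $H(k)$, and the leader pulls $\bigcup_{k\in U}H(k)$. An awake player with seat $k$ pulls $H(k)$, and falls asleep if it observes a one. The parameters follow Lemma B.2, with $w=v$ and failure probability $\eta$.
5. *Certify.* Draw public $v/(8n)$-sets $H(k)$. Awake players pull their sets and the leader pulls all seats. Let $F$ consist of those $k\in U$ for which the leader observes a one in $H(k)$.
6. *Name.* Form $\lfloor n/(2v^2)\rfloor$ disjoint blocks of $2v^2$ seats. Each unseated player pulls each whole block independently with probability $v^3/(2n)$. It adopts as its *name* one block in which it observes a one, if there is any. In the next step, named players pull their blocks and the leader pulls all blocks. Let $S$ be the set of blocks in which the leader observes only zeros.
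7. *Assign.* Give each block a public list of $2^v$ independent uniform seats. The leader goes through $S$ and allots to each block the first seat on its list that lies in $F$ and is not yet allotted, if there is one. View a block as $v$ rows, each with two cells of $v$ seats, labeled 0 and 1. If the allotted list position has bits $x_1,\dots,x_v$, the leader pulls cell $1-x_j$ of each row $j$. It pulls all of every block with no allotment. In the same step, each named player pulls its block. If it observes a one in every row, it reads off the position and takes that seat.

**Theorem 4.1.** *Fix $0<a\le b<1$ and $\delta\in(0,1)$, and let all means lie in $[a,b]$. Put*
$$s=N-M+1,\qquad L=\frac{N\ln(N/s)}{2C}.$$

*(i) For all $M\le N\le K$,*
$$L-O(1)\;\le\;I^*\;\le\;L+O\Big(1+\big(\log^*\tfrac Ns\big)^2+\log^*s\Big).$$

*(ii) If $K\le\beta M$ for a fixed $\beta$, then $I^*=\Theta(\ln(N/s)+\log^*M)$ as $M\to\infty$. If collisions are observed, the optimal duration is instead $\Theta(\log^*M)$, even when $N=M$.*

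*The implied constants depend only on $a$, $b$, $\delta$ and, in (ii), $\beta$.*

The lower bound in (i) comes from the next inequality, proved in Appendix A. Call a player *resolved* if, at step $I+1$, it is alone on some arm of $\mathcal A$ and pulls no pair slot. This definition allows several pulls at step $I+1$, which we need in Section 5.

**Theorem 4.2.** *Let all means be less than one, and consider any anonymous policy and any $I\ge0$. Let $Z$ be the number of resolved players, and let $W$ be twice the total weight of the pair slots in steps $1,\dots,I$. Then*
$$\mathbb E\left[\frac{Z^2\,e^{-W/Z}}{N-Z+1}\right]\le M,\tag{1}$$
*where the integrand is zero when $Z=0$.*

*Proof of Theorem 4.1.* A successful round has $Z=M$, and $W\le2IC$ always holds. Hence (1) gives
$$\mathbb P(\text{success})\le\frac sM\,e^{2IC/M},\tag{2}$$
so that $I^*\ge\frac M{2C}\ln\frac{(1-\delta)M}s$. Moreover,
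$$N\ln\frac Ns-M\ln\frac Ms=(N-M)\ln\frac Ns+M\ln\frac NM\le\frac{2N}e .$$
Since $C\ge Nc(a)$, we obtain $I^*\ge L-O(1)$. Lemma B.4 gives the upper bound in (i), and the bound $O(1+\log^*N)$ when collisions are observed.

If $K\le\beta M$, then $L=\Theta(\ln(N/s))$. Lemma A.3 gives the lower bound $\log^*M-O(1)$, whether or not collisions are observed. Together with $(\log^*x)^2=O(1+\ln x)$, these facts prove (ii). □

By (2), when $K=O(M)$ the success probability decays exponentially in the number of steps by which a round falls short of $L$. Part (ii) also shows that unavailability can cost more than any factor depending only on the means. With $K=M$, the optimal duration is $\Theta(\log^*M)$ at $\mu=1$, where a zero reveals a collision, and $\Theta(\ln M)$ at $\mu=0.99$.

The mechanism needs little knowledge of the instance. The upper bound remains valid if $s$ and the means are replaced throughout by known lower bounds. In particular, taking $s=1$ gives a single policy that works for every $M\le N$.

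## 5. The PAIR-MC algorithm

We now minimize regret instead of time, and restrict the number of pulls. Our algorithm, PAIR-MC, needs no leader and works in the classical single-pull model.

In Musical Chairs, an unseated player tries uniformly random seats until it observes a one. Each unsuccessful attempt on an occupied seat tests only that seat. In PAIR-MC, seated players instead test one another in pairs. Seats are divided into groups, each with a distinguished *head* seat. A player who finds its partner missing alerts the occupant of the head, who moves into the empty seat. Vacancies thus collect at the heads, and unseated players play Musical Chairs on the heads alone. The pseudocode is in Appendix C.

Consider a sequence of instances with $M\to\infty$ and $b\ge\mu_1\ge\dots\ge\mu_M\ge a$, where $0<a\le b<1$ are fixed. Assume that $\Delta=\mu_M-\mu_{M+1}>0$, with the convention $\mu_{K+1}=0$.

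We call the sequence *regular* if, for each $\epsilon>0$, there are $\Omega(M)$ arms among the $M$ best with mean at least $b-\epsilon$, and $\Omega(M)$ with mean at most $a+\epsilon$. This holds when the $M$ best means all equal $a=b$. It also holds almost surely when they are drawn uniformly from $[a,b]$. Let $R_D^*(T)$ be the least regret of an anonymous policy that knows the instance and pulls at most $D$ arms per step.

**Theorem 5.1.** *For a regular sequence of instances and any horizons $T\ge M/\Delta$,*
$$R_1^*(T)=(1+o(1))\,\frac{a+b}{2c(b)}\,M\ln M .$$
*If $K=M$, then for every $D\ge2$,*
$$R_D^*(T)=(1+o(1))\,\frac{b}{2c(b)}\,M\ln M .$$
*The lower bounds do not require regularity.*

*Proof.* Lemma C.1 gives the lower bounds and Lemma C.2 gives the upper bounds. □

The second formula is stated for $K=M$ because spare arms let a player earn more from the OR reward than the benchmark in $R(T)$ allows for.

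A centralized controller that knows the instance has zero regret, so Theorem 5.1 measures the cost of coordination alone. Its lower bounds apply in particular to every anonymous learning algorithm. The logarithmic factor is caused by the absence of sensing: with observed collisions, the same algorithm gives regret $o(M\ln M)$.

## 6. Discussion

Without sensing, a one proves that an arm is free, while a zero is only evidence that it is occupied. Inequality (1) shows that no signaling scheme avoids gathering this evidence for each player. Multiple pulls make every other part of collision resolution almost free in time.

Several limitations remain. We assume a common start, so the dynamic arrivals considered by Nisioti et al. are not covered. The leader in Algorithm 1 pulls nearly all target arms at once, and the constants in the lower-order terms are large. We do not determine the optimal duration for a fixed small $D$, or whether the term $(\log^*(N/s))^2$ can be made linear. Finally, the upper bounds of Theorem 5.1 do not include the cost of learning the means.

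## References

Bloom, B. H. (1970). Space/time trade-offs in hash coding with allowable errors. *Communications of the ACM*, 13(7):422–426.

Boursier, E. and Perchet, V. (2019). SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *NeurIPS*.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23(5):1001–1018.

Huang, W., Combes, R., and Trinh, C. (2022). Towards optimal algorithms for multi-player bandits without collision sensing information. In *COLT*.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lenzen, C. and Wattenhofer, R. (2011). Tight bounds for parallel randomized load balancing. arXiv:1102.5425.

Liva, G. (2011). Graph-based analysis and optimization of contention resolution diversity slotted ALOHA. *IEEE Transactions on Communications*, 59(2):477–487.

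Luby, M. G., Mitzenmacher, M., and Shokrollahi, M. A. (1998). Analysis of random processes via and-or tree evaluation. In *SODA*.

Lugosi, G. and Mehrabian, A. (2018). Multiplayer bandits without observing collision information. arXiv:1808.08416.

Matias, Y. and Vishkin, U. (1991). Converting high probability into nearly-constant time, with applications to parallel hashing. In *STOC*.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Nisioti, E., Thomos, N., Bellalta, B., and Jonsson, A. Collision resolution in multi-player bandits without observing collision information. Manuscript.

Rosenski, J., Shamir, O., and Szlak, L. (2016). Multi-player bandits: A musical chairs approach. In *ICML*.

Shi, C., Xiong, W., Shen, C., and Yang, J. (2020). Decentralized multi-player multi-armed bandits with no collision information. In *AISTATS*.

Yao, A. C. (1985). Uniform hashing is optimal. *Journal of the ACM*, 32(3):687–693.

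Zhang, R., Combes, R., and Yang, S. (2026). Symmetry breaking over multiway channels. arXiv:2611.09466.

## A. Properties of Anonymous Policies

This appendix proves the lower bounds of Section 4. We condition on the public seed throughout. Availabilities at step $I+1$ affect no pull up to that step, so we set them all to one.

Let $\mathcal E$ be the execution with private seeds $\omega_1,\dots,\omega_M$ and availabilities $y$. Let $\mathcal E_{-i}$ be the execution with the same data and player $i$ removed.

A *shadow* of an execution is an additional player that runs the policy with a seed of its own and has no effect on the real players. On a slot that it pulls, it observes $y_k(t)$ if no real player is there, and zero otherwise. It *touches* player $j$ when it pulls an available slot on which $j$ is the only real player.

Let $\kappa_i$ be the $\nu$-measure of the seeds whose shadow of $\mathcal E$ touches some player and, in the first step in which it does so, touches only $i$. These sets of seeds are disjoint, so
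$$\sum_i\kappa_i\le1.\tag{3}$$

Let $\Omega_i(k)$ be the set of seeds whose shadow of $\mathcal E_{-i}$ touches nobody in steps $1,\dots,I+1$ and pulls $k$ at step $I+1$. Let $F_i$ be the set of target arms that nobody pulls at step $I+1$ of $\mathcal E_{-i}$. Neither set depends on $\omega_i$.

Call player $i$ *hidden* if every pair slot that it pulls in $\mathcal E$ is unavailable.

**Lemma A.1.** *Suppose that $i$ is hidden and resolved, and is alone on $k\in\mathcal A$ at step $I+1$. Then*
$$k\in F_i,\qquad |F_i|\le N-Z+1,\qquad \omega_i\in\Omega_i(k),\qquad \kappa_i\ge\nu(\Omega_i(k)).$$

*Proof.* For given pulls, removing $i$ changes another player's observation only on an available pair slot pulled by $i$. There is no such slot. By induction on time, the other players therefore act identically in $\mathcal E$ and $\mathcal E_{-i}$. Hence $k\in F_i$, and the other $Z-1$ resolved players occupy distinct target arms outside $F_i$. By the same induction, the shadow of $\mathcal E_{-i}$ with seed $\omega_i$ acts as $i$ does in $\mathcal E$, and it touches nobody. Thus $\omega_i\in\Omega_i(k)$.

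Now take any $\omega\in\Omega_i(k)$ and compare its shadows of $\mathcal E$ and of $\mathcal E_{-i}$. On a given slot, their observations can differ only if the first shadow touches $i$ there. They therefore make the same pulls up to and including the first step $\tau$ in which this happens. Such a step exists, since otherwise the first shadow would pull $k$ at step $I+1$, which touches $i$.

If the first shadow touched some $j\ne i$ by step $\tau$, the second would touch $j$ as well. This is excluded by $\omega\in\Omega_i(k)$. Hence $\omega$ is counted in $\kappa_i$. □

Let $W_i$ be the total weight of the pair slots that $i$ pulls in steps $1,\dots,I$. Then $W=\sum_iW_i$.

**Lemma A.2.** *For every $i$, we have $\kappa_i>0$ almost surely on the event that $i$ is resolved, and*
$$\mathbb E\left[\frac{\mathbf 1\{i\text{ resolved}\}\,e^{-W_i}}{\kappa_i\,(N-Z+1)}\right]\le1 .$$

*Proof.* Fix the seeds. Changing $y$ on the pair slots of steps $1,\dots,I$ changes no observation. It therefore leaves all pulls unchanged, and with them the set of pair slots. It also changes no observation or touch of any shadow of $\mathcal E$.

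The availability arrays thus split into subcubes whose free coordinates are these pair slots. On each subcube, $W_i$, $\kappa_i$ and the set of resolved players are constant. The free coordinates remain independent, with their original laws. A resolved player pulls no pair slot at step $I+1$, so it is hidden with conditional probability $e^{-W_i}>0$.

With the conventions $0/0=0$ and $1/0=\infty$, the expectation in the statement is therefore
$$\mathbb E\left[\frac{\mathbf 1\{i\text{ hidden and resolved}\}}{\kappa_i\,(N-Z+1)}\right]
\le\mathbb E\left[\frac1{|F_i|}\sum_{k\in F_i}\frac{\mathbf 1\{\omega_i\in\Omega_i(k)\}}{\nu(\Omega_i(k))}\right]\le1 .$$
The first inequality is Lemma A.1, and the second follows by integrating over $\omega_i$ first. Finiteness of the expectation gives the claim about $\kappa_i$. □

*Proof of Theorem 4.2.* Suppose $Z\ge1$. Two applications of the arithmetic-geometric mean inequality, together with (3), give
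$$\sum_{i\text{ resolved}}\frac{e^{-W_i}}{\kappa_i}\ \ge\ \frac{Z\,e^{-W/Z}}{\big(\prod_{i\text{ resolved}}\kappa_i\big)^{1/Z}}\ \ge\ Z^2e^{-W/Z}.$$
Summing Lemma A.2 over $i$ proves (1). □

The next lemma uses two facts about a Poisson process $\Pi$ with finite intensity measure $\lambda$ (Last and Penrose, 2017). The Harris–FKG inequality states that increasing events are positively correlated. The Poincaré inequality states that, for bounded $f$,
$$\operatorname{Var}f(\Pi)\le\mathbb E\int\big(f(\Pi+\delta_\omega)-f(\Pi)\big)^2\,\lambda(d\omega).$$

**Lemma A.3.** *For every $\beta\ge1$ there is a constant $d_\beta$ with the following property. If $K\le\beta M$ and $I\le\log^*M-d_\beta$, then a CR round of duration $I$ succeeds with probability $o(1)$, even if collisions are observed.*

*Proof.* Reveal $y$ to all players and condition on it, so that the only new feedback is whether each pull collided. Call a player *silent* while all its pulls have collided. Let $S_t(\omega)$ be the set pulled at step $t$ by a silent player with seed $\omega$.

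Draw the seeds from an infinite independent sequence. Cut off consecutive batches $t=1,\dots,I+1$, with independent Poisson sizes of means $m_t=M2^{-t-1}$. The batches are independent Poisson processes with intensities $m_t\nu$. With probability $1-o(1)$, they all lie among the first $M$ seeds and so belong to real players.

Put $z_0=32\beta$ and $z_t=\exp(z_{t-1}^2)$. Then $z_t\ge\beta2^{t+5}$ and $3z_t^2\le\exp(3z_{t-1}^2)$. A suitable $d_\beta$ therefore ensures $z_I\le\ln M$.

We construct sets of seeds $\Gamma_t$, determined by the first $t$ batches. Outside an event of probability $o(1)$, they will have two properties:

- $\nu(\Gamma_t)\ge1/z_t$;
- every member of a later batch with seed in $\Gamma_t$ is silent through step $t$.

Let $\Gamma_0$ contain all seeds. Given $\Gamma_{t-1}$, write $z=z_{t-1}$ and $m=m_t$, so that $K/m\le z/8$. Let $\pi_k=\nu\{\omega\in\Gamma_{t-1}:k\in S_t(\omega)\}$. Call arm $k$ *light* if $m\pi_k<2\ln K$. With probability at least $1-1/K$, every other arm is pulled by a member of batch $t$ with seed in $\Gamma_{t-1}$.

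The light arms satisfy $\sum\pi_k\le(z\ln K)/4$. Let $\Gamma'$ consist of the seeds in $\Gamma_{t-1}$ for which $S_t(\omega)$ contains at most $z^2\ln K$ light arms. Markov's inequality gives $x:=\nu(\Gamma')\ge1/(2z)$. Define $\pi'_k$ as $\pi_k$, with $\Gamma'$ in place of $\Gamma_{t-1}$.

Call a light arm *covered* if it lies in $S_t(\omega')$ for some seed $\omega'\in\Gamma'$ of batch $t$. Let $\Gamma_t$ consist of the seeds $\omega\in\Gamma'$ for which all light arms in $S_t(\omega)$ are covered. This gives the second property.

Arm $k$ is covered with probability $1-e^{-m\pi'_k}$. The Harris–FKG inequality, Jensen's inequality and the bound $-\xi\ln(1-e^{-\xi})\le1$ for $\xi>0$ give
$$\mathbb E\,\nu(\Gamma_t)\ge x\exp\Big(\frac1x\sum_{k\text{ light}}\pi'_k\ln\big(1-e^{-m\pi'_k}\big)\Big)\ge xe^{-K/(mx)}\ge\frac{e^{-z^2/4}}{2z}\ge\frac2{z_t}.$$

Adding one seed to the batch changes $\nu(\Gamma_t)$ by at most $2z^2(\ln K)^2/m$. By the Poincaré inequality, its variance is at most $4z^4(\ln K)^4/m$. Since $m\ge M/z$, Chebyshev's inequality shows that the first property fails with probability at most $(\ln M)^{O(1)}/M$. A union bound over $t$ completes the construction.

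Finally, consider the members of batch $I+1$ with seeds in $\Gamma_I$. The numbers of them whose silent choice is arm $1,\dots,K$ are independent Poisson variables. Their means $\lambda_k$ have average $\bar\lambda\ge1/(\beta\ln^2M)$. By concavity, no arm is chosen twice with probability
$$\prod_k(1+\lambda_k)e^{-\lambda_k}\le\exp\big(K(\ln(1+\bar\lambda)-\bar\lambda)\big)=o(1).\qquad\square$$

## B. Analysis of the CR mechanism

Write $u$ for the number of unseated players and $h$ for the number of free seats. As long as no seat is shared, $h=u+N-M$.

We repeatedly use the following estimate. Take one $p$-set and at most $1/(2p)$ others, all independent. A given seat lies in the first set and in none of the others with probability at least $p/2$, independently across seats. Hence, among any $j$ given seats,
$$\mathbb P(\text{none is both available and in the first set only})\le e^{-ajp/2}.\tag{4}$$
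In particular, if $u\le1/(2p)$, then Probe($p$) leaves at most $ue^{-ahp/2}$ players unseated in expectation. A probe never creates a shared seat.

**Lemma B.1.** *For any $1\le M\le N$, one step elects a unique leader with probability $1-o(1)$ as $N\to\infty$. The step does not use $M$.*

*Proof.* Each player draws $\xi$ uniformly from $[0,1]$, and pulls the $k$-th target arm whenever $\xi\le N^{-2k/N}$. A player who observes a one becomes the leader.

Let $\xi_1<\xi_2$ be the two smallest draws, with $\xi_2=1$ if $M=1$. Only the owner of $\xi_1$ can be alone on an arm. We have $\mathbb P(\xi_1<N^{-2})\le1/N$. Since $\xi_1/\xi_2$ is uniform, we also have $\mathbb P(\ln(\xi_2/\xi_1)<N^{-1/2})\le N^{-1/2}$. Outside these two events, that player is alone on at least $\lfloor\sqrt N/(2\ln N)\rfloor$ arms. One of them is available with probability $1-o(1)$. □

**Lemma B.2.** *Let $X$ be a nonnegative, nonincreasing process that starts at most at $x$. Let $w\ge1$ and $\alpha,\eta\in(0,1]$. Suppose that, for $1\le z\le w$, a step with parameter $z$ multiplies $X$ by at most $e^{-\alpha z}$ in conditional expectation whenever $X\le x/z$. Then a fixed sequence of $O((\log^*w+\ln(2/\eta))/\alpha)$ steps gives $X<x/w$ with probability at least $1-\eta$.*

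*Proof.* Put $z_0=1$ and $z_{i+1}=e^{z_i}$. For each $i$ with $z_i\le w$, make
$$\left\lceil\frac{z_i+\ln(2^{i+1}/\eta)}{\alpha z_i}\right\rceil$$
steps with parameter $z_i$. If $X\le x/z_i$ before these steps, its expectation afterwards is at most $\eta2^{-i-1}x/z_{i+1}$. Hence $X\le x/z_{i+1}$ except with probability $\eta2^{-i-1}$. The last threshold is below $x/w$. There are at most $1+\log^*w$ values of $i$, and $z_i\ge2^i$, which gives the number of steps. □

**Lemma B.3.** *There is a constant $v_0$, depending only on $a$, such that the following holds for integers $v_0\le v\le n^{1/3}$. Stage($v,\theta,\eta$) never creates a shared seat, and it lasts at most*
$$\frac{n\theta}{2C}+O\big(\log^*v+\ln(2/\eta)\big)$$
*steps. If it starts with $u\le n/v^3$, there is an event $B$ of probability at most $\eta$ such that the final number $u'$ of unseated players satisfies*
$$\mathbb E[u'\mathbf 1_{B^c}]\le e^{-\theta}u+ne^{-\sqrt v}.$$

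*Proof.* We first bound the duration. Filling the slot sets of line 2 greedily uses weight at most $\theta/2+c(b)$ per edge. Thus $\lceil n(\theta/2+c(b))/C\rceil=n\theta/(2C)+O(1)$ steps suffice. Line 4 uses Lemma B.2 with $x=n$ and $\alpha=a/16$. The other lines take $O(1)$ steps.

Next we show that no seat is shared. The occupant of a seat in $U$ never falls asleep, because the leader pulls its whole set. It therefore pulls $H(k)$ in line 5, so every seat in $F$ is free. Names are distinct, since a player observes a one only in a block that nobody else pulls. In line 7, a named player can observe a one only in a correct cell of a block with an allotment. Each player therefore takes either its allotted seat or none.

It remains to bound $u'$. Call a nonnegative quantity *negligible* if its expectation is at most $nv^{O(1)}e^{-\Omega(v)}$. For large $v_0$, a bounded number of such terms has total expectation at most $ne^{-\sqrt v}$.

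*Line 1.* If $h>n/v^2$, the probe leaves at most $ue^{-av/4}$ players unseated in expectation, and we are done. Assume $h\le n/v^2$. Condition on the state after the probe, which can only decrease $u$ and $h$, and use these letters for the new values. Fix a set $Q$ of $u$ free seats.

*Lines 2 and 3.* There are three kinds of group.

- A group with both free and occupied seats has at least two edges joining a free seat to an occupied one. Their slots have total weight at least $\theta$, and each is pulled by exactly one player. Except with probability $e^{-\theta}$, someone is alarmed and the group enters $U$.
- An empty group enters $U$ except with probability $e^{-av}$.
- A full group has no alarmed player, and enters $U$ with probability at most $e^{-av}$.

Groups of the first two kinds contain at most $2vh\le2n/v$ seats. By Markov's inequality, the event $E=\{|U|\le3n/v\}$ fails with probability at most $ve^{-av}$. Hence $u'\mathbf 1_{E^c}$ is negligible.

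*Line 4.* Let $X$ count the awake players whose seats lie outside $U$. On $E$, if $X\le n/z$ and $z\le v$, at most $4n/z$ sets are in use. By (4), each of these players stays awake with probability at most $e^{-az/16}$. Let $B$ be the event that $E$ holds and paging ends with $X\ge n/v$. Lemma B.2 gives $\mathbb P(B)\le\eta$.

*Line 5.* On $E\setminus B$, at most $4n/v$ players are awake. By (4), a free seat in $U$ is left out of $F$ with probability at most $e^{-av/16}$. Therefore
$$\mathbb E\big[(u-|F|)^+\mathbf 1_{E\setminus B}\big]\le\mathbb E\big[|Q\setminus F|\,\mathbf 1_{E\setminus B}\big]\le u\big(e^{-\theta}+e^{-av}+e^{-av/16}\big).\tag{5}$$

*Line 6.* There are at least $n/(4v^2)$ blocks. Applying (4) to blocks, a player remains unnamed with probability at most $e^{-av/16}$. Every name lies in $S$, and any other block does so with probability at most $e^{-av}$. Thus the number of unnamed players and $(|S|-u)^+$ are negligible.

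*Line 7.* While at least $n2^{-v/2}$ seats of $F$ remain unallotted, a block's list misses them all with probability at most $\exp(-2^{v/2})$. Once fewer remain, more than $|F|-n2^{-v/2}$ blocks have been served. So at most $(|S|-|F|)^+$ blocks of $S$, plus a negligible number, receive no allotment. A named player with an allotment fails to read it with probability at most $ve^{-av}$.

It follows that $u'$ is at most $(u-|F|)^+$ plus negligible terms. Inequality (5) completes the proof. □

**Lemma B.4.** *The upper bound in Theorem 4.1(i) holds. If collisions are observed, $O(1+\log^*N)$ steps suffice.*

*Proof.* If $N$ is bounded, we use all target arms as seats, with no leader, and a constant number of probes with $p=1/(2N)$ suffices. Otherwise, Lemma B.1 elects a leader except with probability $\delta/5$. We condition on its success.

Choose a constant $\ell_*\ge\max\{v_0,10/\delta\}$ such that, for all $x>\ell_*$,
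$$8\ln x\le x/2,\qquad 8\ln(8\ln x)\le\ln x,\qquad \lceil(x+1)^2\rceil^3\le x^7 .$$
Let $\ell=\ln(N/s)+\ln(5/\delta)$. Define $\ell_J=\ell$ and $\ell_{j-1}=8\ln\ell_j$, stopping at the first term $\ell_0\le\ell_*$. Then $J=O(1+\log^*(N/s))$, and $J=0$ is allowed.

We begin with probes with $p=1/(2n)$. Put $\epsilon=e^{-\ell_*}/2$. Since $h\ge u$, after $t$ probes we have $\mathbb Eu\le\epsilon n+ne^{-a\epsilon t/4}$. A constant number of probes therefore gives $\mathbb Eu\le ne^{-\ell_0}$.

For $j=1,\dots,J$, run a stage with
$$v_j=\lceil(\ell_j+1)^2\rceil,\qquad\theta_j=\ell_j-\ell_{j-1}+\ln2,\qquad\eta=\frac\delta{5J}.$$
Since $v_j=O(\ln^2N)$, we have $v_j\le n^{1/3}$ for large $N$.

Let $u_j$ be the number of unseated players after stage $j$. Let $G_j$ be the event that each stage $i\le j$ starts with $u_{i-1}\le n/v_i^3$ and avoids its event $B$. By Lemma B.3 and induction,
$$\mathbb E[u_j\mathbf 1_{G_j}]\le e^{-\theta_j}ne^{-\ell_{j-1}}+ne^{-\ell_j-1}\le ne^{-\ell_j}.$$
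The probability that $G_{j-1}$ holds while $u_{j-1}>n/v_j^3$ is at most $v_j^3e^{-\ell_{j-1}}\le1/\ell_j$. These probabilities sum to at most $2/\ell_*\le\delta/5$. The events $B$ contribute at most another $\delta/5$.

Since $ne^{-\ell}\le s\delta/5$, the probability that $G_J$ holds while $u_J>s$ is at most $\delta/5$. Suppose $u_J\le s$. When $1\le u\le s/z$, we have $h\ge s$, so Probe($z/(2s)$) multiplies $u$ by at most $e^{-az/4}$ in expectation. Lemma B.2, with $x=w=s$, gives $u<1$ in $O(1+\log^*s)$ steps, except with probability $\delta/5$.

The total failure probability is at most $\delta$. Since $\sum_j\theta_j\le\ell+J\ln2$, the duration is at most
$$\frac{n\ell}{2C}+O\Big(1+\big(\log^*\tfrac Ns\big)^2+\log^*s\Big),$$
and $n\ell/(2C)\le L+O(1)$.

If collisions are observed, players read "no collision" as a one, which amounts to setting all means to one. Replace lines 2–5 by one step in which seated players pull their seats and the leader pulls all seats. The leader can then take $F$ to be the set of all free seats. The bound on $u'$ in Lemma B.3 still holds, and each stage lasts $O(1)$ steps. □

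## C. Pseudocode and analysis of PAIR-MC

Let $\gamma=(a+b)/(2c(b))$ if $D=1$. Let $\gamma=b/(2c(b))$ if $D\ge2$ and $K=M$. Write $\rho_t$ for the expected regret of step $t$ given its pulls, so that $R(T)=\sum_t\mathbb E\rho_t$. In both cases $\rho_t\ge0$. Call an arm *solo* at a step if exactly one player pulls it.

**Lemma C.1.** *If $T\ge M/\Delta$, every anonymous policy has $R(T)\ge(\gamma-o(1))M\ln M$.*

*Proof.* Let $\mathcal A$ be the $M$ best arms. Let $Z_t$ count the players resolved at step $t$, and let $P_t$ be the set of arms pulled by exactly two players at that step. We claim that
$$\rho_t\ge2\gamma\sum_{k\in P_t}c_k,\qquad\rho_t\ge\frac{a^2\Delta}3(M-Z_t).\tag{6}$$
We use $c_k/c(b)\le\mu_k/b\le1$, which follows from the convexity of $c$.

Suppose $D=1$. The solo arms and the arms of $P_t$ together number at most $M-|P_t|$. Their means therefore sum to at most $\sum_{k\le M}\mu_k-a|P_t|$. This gives $\rho_t\ge\sum_{k\in P_t}(\mu_k+a)$, and the first inequality follows. Also, $M-Z_t$ target arms are not solo, and at most that many other arms are solo. Hence $\rho_t\ge\Delta(M-Z_t)$.

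Suppose $D\ge2$ and $K=M$. The first inequality follows from $\rho_t\ge\sum_{k\in P_t}\mu_k$. Let $j$ arms be non-solo, and let $q$ players have a solo arm. Each solo arm $k$ after a player's first adds at most $\mu_k(1-a)\le\mu_k-a^2$ to its expected reward. Therefore
$$\rho_t\ge aj+a^2(M-j-q)\ge a^2\max\{j,M-q\}.$$
Since $M-Z_t\le M-q+2j$ and $\Delta\le1$, this proves (6).

We may assume $R(T)\le\gamma M\ln M$. Then some step $t\le T$ has $\mathbb E\rho_t\le\gamma\Delta\ln M$. By (6) and Markov's inequality, $M-Z_t\le\ln^2M$ with probability $1-o(1)$.

Apply Theorem 4.2 with $I=t-1$ and $N=M$, and fix $\epsilon\in(0,1)$. On the event
$$\{M-Z_t\le\ln^2M,\ W\le(1-\epsilon)M\ln M\},$$
the integrand in (1) is at least $M^{1+\epsilon-o(1)}$. This event therefore has probability $o(1)$, and $\mathbb EW\ge(1-\epsilon-o(1))M\ln M$. By (6), $R(T)\ge\gamma\,\mathbb EW$. Let $\epsilon\to0$. □

PAIR-MC uses only the $M$ best arms. Fix $\epsilon\in(0,b)$ and $\theta\ge3$, and set $\sigma=5e^{-\theta}$. Choose integers $r_1$ and $r$, and an even integer $g$, such that
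$$r_1=\left\lceil\frac\theta{c(b-\epsilon)}\right\rceil,\qquad(1-a)^r\le\min\Big\{e^{-\theta},\frac1{2r}\Big\},\qquad g\ge\frac{4\theta e^\theta}a .$$
In this appendix, put
$$m=\left\lfloor\frac{M-1}g\right\rfloor,\qquad n=mg,\qquad J=\left\lceil\frac{\ln n}{\theta-\ln5}\right\rceil,\qquad\tau_j=ne^{-\theta}\sigma^{j-1}.$$

Designate $n$ arms as seats and one other as the *lobby*. Unless told otherwise, seated players pull their seats and unseated players pull the lobby. By regularity, we can choose disjoint sets of *high* and *low* arms of the same size $\Omega(M)$, with means at least $b-\epsilon$ and at most $a+\epsilon$ respectively. Implied constants below may depend on these choices, but not on $M$ or $T$.

**Algorithm 2** PAIR-MC

1. Run Musical Chairs on the $n$ seats for a sufficiently large constant number of steps.
2. For $j=1,\dots,J$, publicly draw a uniform partition of the seats into $m$ groups of size $g$. Choose a head in each group, split each group into ordered pairs, and do the following.
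   - *Test.* Process the pairs in $O(1)$ shifts of $r_1$ steps each. During a shift, all players relabel the $M$ arms by a public permutation. It sends the first seat of each tested pair to a high arm and the second to a low arm. Both occupants of a tested pair pull its first seat. If $D\ge2$, the second occupant also pulls its own seat. A player who observes a one on the first seat is *alarmed*.
   - *Alarm.* For $r$ steps, alarmed players pull the head of their group.
   - *Search.* This part lasts $(g-1)r$ steps. The occupant of a head searches if it is alarmed or observed only zeros during the alarm. It pulls each other seat of its group $r$ times, and moves permanently to the first on which it observes a one. If there is none, it returns to the head.
   - *Fill.* For $\lceil2m\theta/(a\tau_j)\rceil$ steps, unseated players run Musical Chairs on the heads.
3. Unseated players run Musical Chairs on all $M$ arms until the horizon.

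**Lemma C.2.** *For a regular sequence of instances, $R_D^*(T)\le(\gamma+o(1))M\ln M$, uniformly in $T$.*

*Proof.* A player takes a seat only after observing a one on it at a step when any occupant would also pull it. Seats are therefore never shared. Before line 3, the numbers of unseated players and free seats satisfy $h<u\le h+g$. Since $\rho_t\ge0$, it suffices to bound the regret over an infinite horizon.

*Line 1.* While $u>e^{-\theta}m$, a step seats at least $au(h/n)(1-1/n)^M=\Omega(M)$ players in expectation. The number seated is a function of at most $2M$ independent choices and availabilities, each of which changes it by at most two. By the bounded differences inequality (McDiarmid, 1989), it falls $x$ below its mean with probability at most $e^{-x^2/(4M)}$. A constant number of steps therefore gives $u\le e^{-\theta}m$, except with probability $e^{-\Omega(M)}$. These steps cost $O(M)$. Assume for now that they succeed.

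*Progress in line 2.* A given free seat shares its group with another free seat with probability at most $gh/n\le e^{-\theta}$. Suppose that it does not, and that it is not the head. Its partner is alarmed except with probability $e^{-\theta}$. The occupant of the head then certainly searches, and finds the seat except with probability $e^{-\theta}$. After the search, at most $3e^{-\theta}h$ free seats are not heads, in expectation.

During the fill, as long as $h>\tau_j$, we have $\tau_j<u\le m/2$. A given free head is then taken in each step with probability at least
$$a\,\frac um\Big(1-\frac1m\Big)^{u-1}\ge\frac{a\tau_j}{2m}.$$
The probability that it remains free and the fill ends with $h>\tau_j$ is at most $e^{-\theta}$. Writing $h_j$ for the number of free seats after iteration $j$, we obtain
$$\mathbb Eh_j\le\tau_j+4e^{-\theta}\,\mathbb Eh_{j-1}.$$
By induction, $\mathbb Eh_j\le n\sigma^j$. In particular, $\mathbb Eh_J\le1$.

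*Regret of line 2.* Let $\lambda=a+b+\epsilon$ if $D=1$, and $\lambda=b$ if $D\ge2$. A test step costs at most $\lambda$ per tested pair, plus one for each of the $u$ arms without an occupant. Any other step costs at most two for each player who is unseated or away from its seat. The expected regret of iteration $j$ is therefore bounded by the sum of four terms:

- The tested pairs cost at most $r_1\lambda M/2$.
- Alarms and searches in groups with a free seat cost $O(n\sigma^{j-1})$.
- Searches in full groups cost at most $m(1-a)^r\cdot2gr\le n$.
- Unseated players cost at most
$$2(n\sigma^{j-1}+g)\Big(O(1)+\frac{2m\theta}{a\tau_j}\Big)\le n+O\Big(n\sigma^{j-1}+1+\frac n{\tau_j}\Big).$$

Since $\tau_J\ge e^{-\theta}$, the $O(\cdot)$ terms sum to $O(M)$ over $j$. For the same reason, line 2 lasts $O(M)$ steps.

*Line 3.* With $u$ players unseated, there are $u$ free arms. A step costs at most $2u$ and seats at least $au^2/(eM)\ge au/(eM)$ players in expectation. The expected regret of line 3 is thus at most $2eM/a$ times the initial value of $u$. That value has expectation at most $g+1$, so line 3 costs $O(M)$.

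If line 1 fails, the expected regret of the remaining lines is still $O(M^2)$, so this event contributes $o(1)$. Altogether,
$$\limsup_{M\to\infty}\ \sup_T\frac{R(T)}{M\ln M}\le\frac{r_1\lambda/2+2}{\theta-\ln5}.\tag{7}$$
Letting $\theta\to\infty$ and then $\epsilon\to0$ makes the right-hand side tend to $\gamma$. □

If collisions are observed, a single test step detects a missing partner with certainty. We may then take $r_1=1$ for every $\theta$, and (7) gives the bound $o(M\ln M)$ stated in Section 5.
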